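\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diam}{diam}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Arbitrarily Small Unbiased Noise Can Drive Consensus-Based Optimization Away from the Minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Bellavia and Malaspina analyzed discrete consensus-based optimization with noisy function values, $N$ particles, drift $\gamma$ and diffusion $\xi$ under a condition of the form $\xi^2\log N\lesssim\gamma^2$. We determine, up to a constant factor, how far this condition can be relaxed if the method is to be stable under small evaluation errors, uniformly in time and in the weight parameter $\alpha\in(0,\infty]$. Stability holds for continuous objectives with null level sets if $\xi^2\log N\le\gamma/11$. It fails if $\xi^2\log N\ge C\gamma$, where $C$ is an absolute constant, $\gamma\le1/2$ and $(1-\gamma)^2+2\xi^2<1$. In this range, for every locally Lipschitz objective and every small $\delta$, we construct a memoryless oracle whose error at each point is $\mathcal N(0,\delta^2)$ and whose random sample is shared by the particles at each iteration. For large $\alpha$ it carries a swarm of diameter of order $\delta^2$, even one placed at the minimizer, to within $O(\delta)$ of a prescribed coordinate hyperplane with high probability. For $\alpha=\infty$ and any initial density, the mean squared distance from the minimizer almost surely ends above a prescribed level. In dimension one, and for $N$ large enough, the last conclusion also holds with independent, unbiased and uniformly small errors.
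\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R$ have a global minimizer $x^*$, and suppose that $f$ can be accessed only through an oracle that returns random approximations $\hat f(x,\omega)$ of $f(x)$. We ask whether small errors of the oracle can have a large effect on the long-time behavior of Consensus-Based Optimization (CBO).

CBO was introduced in \cite{PTTM}, and its mean-field convergence was studied in \cite{CCTT,FKR}. In the discrete form of the component-wise method of \cite{CJLZ}, $N$ particles move according to
\begin{equation}\label{cbo}
x^i_{k+1,s}=x^i_{k,s}-(\gamma+\eta^i_{k,s})(x^i_{k,s}-\hat x^\alpha_{k,s}),\qquad s=1,\dots,d.
\end{equation}
Here $\gamma\in(0,1]$, the $\eta^i_{k,s}$ are independent $\mathcal N(0,\xi^2)$ variables with $\xi>0$, and
\begin{equation}\label{weights}
\hat x^\alpha_k=\sum_{i=1}^Nw_{k,i}x^i_k,\qquad
w_{k,i}=\frac{e^{-\alpha\hat f(x^i_k,\omega^i_k)}}{\sum_je^{-\alpha\hat f(x^j_k,\omega^j_k)}}.
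\end{equation}
For exact values and a diffusion common to all particles, Ha, Jin and Kim \cite{HJK} prove that the particles converge to one point if
\begin{equation}\label{standard}
(1-\gamma)^2+\xi^2<1.
\end{equation}
Independent diffusions are treated in \cite{KHJK} for small $\xi$. In continuous time, \cite{GHKV} gives uniform-in-time estimates under a smallness condition on the diffusion that depends on $\alpha$.

Bellavia and Malaspina \cite{BM} study \eqref{cbo} with a noisy oracle. They prove convergence to a common limit when
\begin{equation}\label{theta}
\vartheta=1-\gamma+8\xi\big(\log(\sqrt2N)\big)^{1/2}<1.
\end{equation}
Under further hypotheses, including a noise level $O(1/\alpha)$, they bound the number of iterations needed to make the expectation of
$$V_k=\frac1N\sum_{i=1}^N\|x^i_k-x^*\|^2$$
small. The decentralized method of \cite{BFMR} is analyzed under \eqref{theta} with $4$ in place of $8$. The experiments in \cite{BM} also succeed with $\gamma=0.01$ and $\xi=0.1$, which satisfy \eqref{standard} but not \eqref{theta}. One may therefore hope that robustness to noise extends to the whole range \eqref{standard}.

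We show that long-time robustness extends to $\xi^2\log N$ of order $\gamma$, whereas \eqref{theta} allows order $\gamma^2$, and that it extends no further.
\begin{enumerate}[i)]
\item Let $\xi^2\log N\le\gamma/11$, and let $f$ be continuous with null level sets. As the noise vanishes, the noisy trajectory tends to the exact one, uniformly in $k$ and $\alpha$ (Theorem \ref{thm:stable}).
\item Let $\gamma\le1/2$, let \eqref{standard} hold, and let $\xi^2\log N\ge C\gamma$, where $C$ depends only on the relative margin in \eqref{standard}. For any locally Lipschitz $f$ and any $z\in\R$, an unbiased error of arbitrarily small size $\delta$ can move the swarm from the minimizer to within $O(\delta)$ of the hyperplane $\{x_1=z\}$, where it converges. For a swarm of initial width of order $\delta^2$, this happens with high probability in $O(\delta^{-2})$ iterations, once $\alpha$ exceeds a power of $1/\delta$ (Theorem \ref{thm:steer}). For $\alpha=\infty$ and any initial density, $\liminf V_k$ can be made arbitrarily large almost surely (Corollary \ref{cor}). In these results the particles share one oracle sample per iteration.
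\item For $d=1$, $\alpha=\infty$ and any parameters satisfying \eqref{standard}, the last conclusion holds with independent evaluations, provided $N$ is large enough (Theorem \ref{thm:indep}).
\end{enumerate}
The main result is ii). Its oracle knows neither the iteration nor the positions of the other particles. Its error has the same law at every point, so the effect cannot be explained by a modified objective: $-\alpha^{-1}\log\E e^{-\alpha\hat f(x,\omega)}$ is $f(x)$ plus a constant. We know of no earlier example of this kind for CBO. Divergence under noise is known for evolution strategies \cite{JAH}, but there the noise is multiplicative and large enough to change the sign of $f$.

The oracle rounds $f$ to a randomly shifted grid, as in subtractive dithering \cite{GS}. A small swarm then sees only the shift, in which we hide a fine sawtooth. A swarm narrower than a tooth is pulled toward its front particle, so it advances and expands. A wider swarm sees exchangeable values and contracts without drift. The diameter thus stays at the scale of the teeth while the center keeps moving, much as in a ratchet \cite{Reimann}.

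Section \ref{sec:method} describes the noise model and gives one-step estimates. Sections \ref{sec:stable}, \ref{sec:unstable} and \ref{sec:indep} prove i), ii) and iii), and Section \ref{sec:concl} concludes. The growth estimate behind ii) is proved in the Appendix.

{\it Notations.} We write $m=1-\gamma$. The Euclidean norm is $\|\cdot\|$, the closed ball of radius $r$ about the origin is $\mathcal B_r$, and $\one$ is the vector of ones. The fractional part of $t$ is $\{t\}$, and $\log^\pm t=\max\{0,\pm\log t\}$. The value of $C$ may change from line to line.

\section{The method and the noise model}\label{sec:method}
We allow $\alpha=\infty$, in which case $w_k$ is uniform on the particles with the smallest observed value. The samples $(\omega^1_k,\dots,\omega^N_k)$ are independent of the past and of the diffusion, and each has the law of $\omega$. We speak of a \emph{common sample} if $\omega^1_k=\dots=\omega^N_k$, as when one mini-batch is used for several particles \cite{CJLZ}. We speak of \emph{independent samples} if they are independent, as in \cite{BFMR}. The next hypothesis is Assumption A5 of \cite{BM} and covers both cases.

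\medskip
\noindent\textbf{Assumption A1.} There are $t_0,t_1\ge0$ such that $\E|\hat f(x,\omega)-f(x)|^2\le t_0+t_1f(x)^2$ for all $x$.
\medskip

Let $y^s_k=(x^1_{k,s},\dots,x^N_{k,s})$. In one-step estimates we drop $k$ and $s$, mark the next iterate by a prime, and condition on everything that precedes the oracle call at iteration $k$. We denote by $\bar y$ the mean of the entries of $y$, and we set
$$c=w\cdot y,\quad b=c-\bar y,\quad R=\max_iy_i-\bar y,\quad S=\frac1N\sum_i(y_i-\bar y)^2,$$
$$D=\diam(y)=\max_{i,j}|y_i-y_j|,\quad a_{ij}=\max\{|y_i-c|,|y_j-c|\}.$$
Note that $D/N\le R\le D$ and $a_{ij}\ge|y_i-y_j|/2$. Equation \eqref{cbo} becomes
\begin{equation}\label{step}
y_i'=c+(m-\eta_i)(y_i-c)=my_i+\gamma c+\xi|y_i-c|G_i,
\end{equation}
where, given $y$ and $w$, the $G_i$ are independent standard Gaussians. A \emph{rule} is any way of choosing the probability vector $w_k$ before the diffusion of iteration $k$ is drawn. The next two lemmas hold for every rule.

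\begin{lemma}\label{lem:basic}
\begin{enumerate}[i)]
\item If $y_i\neq y_j$, then $\Pp(|y'_i-y'_j|\le u\xi a_{ij}\mid w)\le u$ for $u>0$. In particular, distinct entries remain distinct almost surely, and $\log^-(|y'_i-y'_j|/(\xi a_{ij}))$ has conditional mean at most $1$ and second moment at most $2$.
\item If $D>0$, then $\Pp(D'\le uD)\le2u/\xi$. Each moment of $\max_i|y'_i-y_i|/D$ and of $D'/D$, and also $\E\exp(\frac12|\log(D'/D)|)$, is bounded uniformly in $y$ and in the rule.
\end{enumerate}
\end{lemma}
\begin{proof}
Given $w$, the variable $y'_i-y'_j$ is Gaussian with standard deviation at least $\xi a_{ij}$. Bounding its density gives i). For ii), apply i) to a pair that realizes $D$, and use $|y'_i-y_i|\le(1+|\eta_i|)D$.
\end{proof}

Let $s_p=(N^{-2}\sum_{i,j}|y_i-y_j|^p)^{1/p}$. Decay of higher centered moments is also used in \cite{GHKV}; we need the following discrete version.

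\begin{lemma}\label{lem:moment}
For $p\ge2$,
\begin{equation}\label{momentp}
\big(\E(s_p')^p\big)^{2/p}\le m^2s_p^2+2(p-1)\xi^2\Big(\E\frac1N\sum_i|y_i-c|^p\Big)^{2/p}.
\end{equation}
In particular,
\begin{equation}\label{moment2}
\E S'\le m^2S+\xi^2(S+\E b^2).
\end{equation}
\end{lemma}
\begin{proof}
Gaussian hypercontractivity \cite{Nelson} gives $\E|u+vG|^p\le(u^2+(p-1)v^2)^{p/2}$ for real $u,v$. Hence
$$\E\big[|y'_i-y'_j|^p\mid w\big]\le\Big(m^2(y_i-y_j)^2+(p-1)\xi^2\big((y_i-c)^2+(y_j-c)^2\big)\Big)^{p/2}.$$
Average over $i,j,w$ and apply Minkowski's inequality in $L^{p/2}$. For $p=2$, use $s_2^2=2S$.
\end{proof}

\section{Stability below the threshold}\label{sec:stable}
Condition \eqref{theta} implies $\xi^2\log N<\gamma^2/64$, so it is contained in the condition of the next theorem. We denote by $\tilde x^i_k$ the run with exact function values and the same $\alpha$, initial positions and diffusion.

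\begin{theorem}\label{thm:stable}
Let $N\ge3$ and $\xi^2\log N\le\gamma/11$. Let $f$ be continuous with level sets of Lebesgue measure zero, and let the initial positions be i.i.d.\ with a compactly supported density. Then the particles converge almost surely to a common limit. Moreover, for every $\varepsilon>0$ there is $t>0$ such that
$$\E\Big[\sup_k\max_i\|x^i_k-\tilde x^i_k\|^2\Big]\le\varepsilon$$
for all $\alpha\in(0,\infty]$ and all oracles satisfying Assumption A1 with $t_0,t_1\le t$.
\end{theorem}
\begin{proof}
Take $p=2\log N>2$. By Jensen's inequality and $w_j\le1$, we have $N^{-1}\sum_i|y_i-c|^p\le Ns_p^p$. Since $N^{2/p}=e$, \eqref{momentp} gives $\E(s'_p)^p\le\lambda^ps_p^p$ with
$$\lambda^2=m^2+4e\xi^2\log N<m^2+\gamma\le1.$$
Thus the diameters and the increments $x^i_{k+1}-x^i_k$ have $L^p$ norm at most $C\lambda^k$, for every rule. This proves convergence. It also shows that $\sup_k\|x^i_k\|^2$ is uniformly integrable, and that the motion after a large time is uniformly small in $L^2$.

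Suppose that the second claim fails along a sequence with $t_0,t_1\to0$ and $\alpha_n\to\alpha\in[0,\infty]$. To reach a contradiction, it suffices to show that, for each fixed $k$, both runs converge in probability to the exact run with parameter $\alpha$.

We use induction on $k$. By A1, the evaluation errors tend to zero in probability. The weights are continuous functions of $\alpha$ and of the observed values, except possibly when $\alpha=\infty$ and two values coincide. In the exact run with $\alpha=\infty$, the particles almost surely differ pairwise in every component and in their values of $f$. Indeed, this holds at time $0$. If it holds at time $k$, then one particle stays fixed and the others have a joint conditional density, so it holds at time $k+1$. This completes the induction.
\end{proof}

\section{Instability above the threshold}\label{sec:unstable}
\subsection{Growth of the diameter}
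Let $\theta\in(0,1/2]$. We call a rule a \emph{$\theta$-rule} if at each iteration there is a Bernoulli variable $B$ of mean $\theta$, independent of the past, such that
$$b=0\ \text{ if }B=0,\qquad b\in[R/2,R]\ \text{ if }B=1.$$
The following lemma, proved in the Appendix, is the source of the threshold.

\begin{lemma}\label{lem:growth}
There is $C_\theta$, depending only on $\theta$, with the following property. If $\gamma\le1/2$, $\xi^2\le2\gamma$ and $\xi^2\log N\ge C_\theta\gamma$, then there is $n\in\N$ such that $\E\log(D_n/D_0)\ge2$ for every $\theta$-rule and every initial vector with distinct entries.
\end{lemma}

The next assumption is in force for the rest of this section.

\medskip
\noindent\textbf{Assumption A2.} We have $\gamma\le1/2$ and, for some $\theta\in(0,1/2]$,
$$(1-\gamma)^2+(1+8\theta)\xi^2<1,\qquad\xi^2\log N\ge C_\theta\gamma.$$

\begin{remark}
The first inequality implies $\xi^2<2\gamma$, and it holds for some $\theta$ whenever \eqref{standard} does. If $(1-\gamma)^2+2\xi^2<1$, we can take $\theta=1/8$, and $C_\theta$ is then an absolute constant.
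\end{remark}

\subsection{The oracle}
After a translation, the target is $\{x_1=0\}$. Fix $0<h\le\delta$ and $\Lambda\ge1$. The sample $\omega$ consists of the following independent variables:
\begin{itemize}
\item $U,U',U_0,U_1,\dots$, uniform on $[0,1]$;
\item $B_0,B_1,\dots$, Bernoulli of mean $\theta$;
\item $\Gamma$, uniform on $[\delta,2\delta]$, and $\ell$, with $\log(h/\ell)$ uniform on $[0,\Lambda]$;
\item $\zeta$, equal either to $1$ or to twice the norm of a standard Gaussian vector in $\R^3$.
\end{itemize}
In both cases $\E\zeta^{-1}\le1$. Let $j(t)=\lfloor U'+|t|/\ell\rfloor$ be the index of the cell containing $t\in\R$, and define
\begin{align}
g(t)&=1_{|t|>\Gamma}\,B_{j(t)}\,\{U_{j(t)}+|t|/\ell\},\nonumber\\
\hat f(x,\omega)&=f(x)+\delta\zeta\left(\Big\{U+\frac{g(x_1)}\Lambda-\frac{f(x)}{\delta\zeta}\Big\}-\frac12\right).\label{oracle}
\end{align}
For each $x$, the fractional part in \eqref{oracle} is uniform and independent of $\zeta$. If $\zeta=1$, the error is therefore uniform on $[-\delta/2,\delta/2]$. In the other case it is $\mathcal N(0,\delta^2)$, because a coordinate of a uniform point on the unit sphere of $\R^3$ is uniform on $[-1,1]$. So A1 holds with $t_0=\delta^2$ and $t_1=0$.

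We use a common sample. Unless stated otherwise, $y$ is now the vector of first components. Define the \emph{ideal weights}
$$w^\circ_i\propto\exp\big(-\alpha\delta\zeta g(y_i)/\Lambda\big).$$
A particle with $g(y_i)=0$ has $w_i^\circ\ge1/N$, and $\Pp(g(y_i)>0)\le\theta$. Hence
\begin{equation}\label{l1}
\E\|w^\circ-\one/N\|_1=2\,\E\sum_i\max\{0,1/N-w_i^\circ\}\le2\theta.
\end{equation}
Suppose that the $N$ numbers inside the braces in \eqref{oracle} have the same integer part. Then $f$ cancels, and $w=w^\circ$. Since $U$ is uniform, this fails with probability at most $(1+\E\zeta^{-1})/\Lambda$, provided that
\begin{equation}\label{flat}
\max_{i,j}|f(x^i)-f(x^j)|\le\delta/\Lambda.
\end{equation}
We study the \emph{modified method}, which uses $w^\circ$ in place of $w$ whenever \eqref{flat} fails. In every state it satisfies
\begin{equation}\label{ideal}
\Pp(w\ne w^\circ)\le2/\Lambda.
\end{equation}
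We will see that, with high probability, the modification is never used.

\subsection{Estimates for the modified method}
The next three lemmas hold for every $\Lambda$ larger than a constant depending on $\gamma,\xi,N,\theta$. The constants in their conclusions may also depend on $\Lambda$, but not on $f,\delta,h,\alpha$. The entries of $y$ are assumed distinct.

The first lemma shows that the center approaches the target at a speed proportional to the diameter. Let $\phi(t)=t^2/(2\delta)$ for $|t|\le\delta$ and $\phi(t)=|t|-\delta/2$ otherwise.

\begin{lemma}\label{lem:lyap}
There are $a_1,C>0$ and a function $Q(y)$ with $D/C\le Q\le CD$ such that, with $\Psi=\phi(\bar y)+a_1Q$, whenever $D\le\delta/\Lambda$ we have
$$\E\Psi'\le\Psi-D/C,\qquad\E(Q')^2\le Q^2+2hD.$$
\end{lemma}
\begin{proof}
Within this proof $C$ does not depend on $\Lambda$. For $i\neq j$ set
$$\chi_{ij}=\min\Big\{\Lambda,\log\frac D{|y_i-y_j|}\Big\},\qquad\chi=\max_{i\ne j}\chi_{ij}.$$

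\emph{The consensus point.} Let $b^\circ=w^\circ\cdot y-\bar y$ and $E_+=\{\Gamma<\min_i|y_i|\}$. If $E_+$ is possible, then all $y_i$ have the same sign, and this sign equals $\phi'(\bar y)$. Consider three disjoint events.
\begin{itemize}
\item $E_0=\{\Gamma\ge\max_i|y_i|\}$. Here $b^\circ=0$.
\item $E_1=E_+\cap\{\ell<\min_{i\ne j}|y_i-y_j|\}$. The particles lie in different cells. Given $E_1$, the $g(y_i)$ are therefore i.i.d.\ and $w^\circ$ is exchangeable.
\item $E_2$ is the part of $E_+$ on which all particles lie in one cell $j$ and the numbers $U_j+|y_i|/\ell$ have the same integer part. Here $g(y_i)=B_j(\mathrm{const}+|y_i|/\ell)$, so $w_i^\circ$ is nonincreasing in $|y_i|$ and $\phi'(\bar y)b^\circ=-|b^\circ|$.
\end{itemize}
The density of $\log\ell$ is at most $1/\Lambda$. So the probability that none of the three events occurs is at most
$$\frac D\delta+\Pp\Big(\min_{i\ne j}|y_i-y_j|\le\ell\le D\Big)+\E\Big[\frac{2D}\ell1_{\ell>D}\Big]\le\frac{3+\chi}\Lambda.$$
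Exchangeability and \eqref{l1} give $\E[b^\circ1_{E_1}]=0$ and
$$\E[(b^\circ)^21_{E_1}]=\frac{NS}{N-1}\E\big[\|w^\circ-\one/N\|^21_{E_1}\big]\le4\theta S.$$
Set $\mu=\E[|b^\circ|1_{E_2}]$. On $E_2$ we have $D<\ell\le h$, so $\mu\le h$. Using \eqref{ideal} and \eqref{moment2}, we obtain
\begin{align}
\phi'(\bar y)\,\E b&\le-\mu+D(5+\chi)/\Lambda,\label{driftb}\\
\E S'&\le\big(m^2+(1+4\theta)\xi^2\big)S+D\mu+D^2(5+\chi)/\Lambda.\label{driftS}
\end{align}

\emph{Clusters.} To control $\chi$, set $\sigma_i=\|y-y_i\one\|\ge D/2$ and $Z=\sum_{i\ne j}\sigma_i^2\chi_{ij}$. Then $D^2\chi\le4Z$. We claim that there is $\lambda<1$, independent of $\Lambda$, such that for every rule
\begin{equation}\label{driftZ}
\E Z'\le\lambda Z+CD^2.
\end{equation}
Condition on $w$ and fix $i\neq j$. The identity
$$y'_l-y'_i=(m-\eta_l)(y_l-y_i)+(\eta_i-\eta_l)(y_i-c)$$
gives $(\E(\sigma_i')^2)^{1/2}\le(m^2+\xi^2)^{1/2}\sigma_i+C|y_i-c|$. So there are $\epsilon>0$ and $\lambda<1$ such that $\E(\sigma_i')^2\le\lambda\sigma_i^2$ if $|y_i-c|\le\epsilon D$. In that case we use
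$$\chi'_{ij}\le\chi_{ij}+\log^+\frac{D'}D+\log^-\frac{|y'_i-y'_j|}{|y_i-y_j|}.$$
Otherwise $a_{ij}>\epsilon D$, and we use
$$\chi'_{ij}\le\log^+\frac{D'}D+\log^-\frac{|y'_i-y'_j|}D.$$
In each case the logarithms have bounded second moments, by Lemma \ref{lem:basic}. Since $\E(\sigma_i')^4\le CD^4$, the Cauchy--Schwarz inequality gives \eqref{driftZ}.

\emph{Conclusion.} Let $Q^2=S+a_0Z$, and recall that $S\le D^2\le4NS$. Choose first $a_0$ small and then $\Lambda$ large. By \eqref{driftS} and \eqref{driftZ}, there is $\lambda_1\in(0,1)$, independent of $\Lambda$, with
$$\E(Q')^2\le\lambda_1^2Q^2+D\mu.$$
This implies the second claim. By concavity of the square root, it also implies $\E Q'\le\lambda_1Q+C_1\mu$, with $C_1$ independent of $\Lambda$.

Since $\chi\le\Lambda$, we have $D\chi/\Lambda\le D(\chi/\Lambda)^{1/2}\le C\Lambda^{-1/2}Q$. Also, $\phi'$ is $1/\delta$-Lipschitz and $\E\bar y'=\bar y+\gamma\E b$. Thus \eqref{driftb} yields
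$$\E\phi(\bar y')\le\phi(\bar y)+\gamma\phi'(\bar y)\E b+CD^2/\delta\le\phi(\bar y)-\gamma\mu+C\Lambda^{-1/2}Q.$$
With $a_1=\gamma/C_1$ we get $\E\Psi'\le\Psi-\big(a_1(1-\lambda_1)-C\Lambda^{-1/2}\big)Q$. For large $\Lambda$ this is the first claim.
\end{proof}

The second lemma prevents collapse away from the target.

\begin{lemma}\label{lem:alive}
There are $n\in\N$ and $q,K,C>0$ such that, if $|\bar y_0|\ge4\delta$ and $D_0\ge h_0:=Kh/(\alpha\delta)$, then
$$\E D_n^{-q}\le e^{-q/2}D_0^{-q}+Ch^{-q}.$$
\end{lemma}
\begin{proof}
Take $n$ from Lemma \ref{lem:growth} and set $X=\log(D_n/D_0)$. By Lemma \ref{lem:basic}, $\E e^{|X|/2}$ is bounded uniformly over all rules. This settles the case $D_0>h/K$ for any $q\le1/2$. Assume that $D_0\le h/K$ and, by symmetry, that $\bar y_0\le-4\delta$.

We couple the method with a $\theta$-rule, taking $B=B_{j(y_1)}$ at each iteration. If $B=0$, this rule uses uniform weights. If $B=1$, it uses $w^\circ$ when $b^\circ\ge R/2$, and otherwise puts all the weight on the largest entry.

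By Lemma \ref{lem:basic}, with probability tending uniformly to one as $K\to\infty$, for all $k\le n$ we have
$$K^{-1/2}D_0\le D_k\le K^{1/2}D_0,\qquad\max_i|y_{k,i}-y_{0,i}|\le K^{1/2}D_0.$$
Consider an iteration at which these bounds hold. All entries are smaller than $-2\delta$, so $E_+$ occurs. The event $E_2$ fails with probability at most $2D_ke^\Lambda/h\le2e^\Lambda K^{-1/2}$. On $E_2$ we have $w^\circ_i\propto e^{B\beta y_i}$, with $\beta=\alpha\delta\zeta/(\Lambda\ell)$. When $B=1$, the bound $\log N$ on the entropy of $w^\circ$ gives $R-b^\circ\le\beta^{-1}\log N$. By Markov's inequality,
$$\Pp(\beta^{-1}\log N>R/2)\le\frac{2\Lambda hN\log N}{\alpha\delta D_k}\le2\Lambda K^{-1/2}N\log N.$$

Together with \eqref{ideal}, this shows that the two processes separate by time $n$ with probability at most $2n/\Lambda+o(1)$ as $K\to\infty$. Take $\Lambda$ and then $K$ large. Lemma \ref{lem:growth} and the Cauchy--Schwarz inequality give $\E X\ge1$. Finally, $\E e^{-qX}\le1-q+Cq^2\le e^{-q/2}$ for small $q$.
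\end{proof}

The third lemma shows that the other components hardly move.

\begin{lemma}\label{lem:others}
For $s\ge2$,
$$\E\sum_{k\ge0}\Big(\diam(y^s_k)+\max_i|x^i_{k+1,s}-x^i_{k,s}|\Big)\le C\diam(y^s_0).$$
\end{lemma}
\begin{proof}
Suppose first that $w^\circ$ is used at every iteration. The sequence of weights is then independent of the diffusion in component $s$, and we condition on it. Let $v=y^s-\bar y^s\one$ and $M=\max_i\E v_i^2$, the expectation being over that diffusion. We have
$$v'_i=mv_i-\eta_i(v_i-w^\circ\!\cdot v)+\frac1N\sum_j\eta_j(v_j-w^\circ\!\cdot v).$$
Let $u=\|w^\circ-\one/N\|_1\le2$. Since $w^\circ\cdot v=(w^\circ-\one/N)\cdot v$, we have $\E(v_j-w^\circ\cdot v)^2\le(1+u)^2M\le(1+4u)M$. Hence $M'\le(m^2+\xi^2(1+4u))M$. Averaging over the weights with \eqref{l1} gives
$$\E\diam(y^s_l)^2\le4N\big(m^2+(1+8\theta)\xi^2\big)^l\diam(y^s_0)^2.$$
Fix $l$ so that the factor on the right is at most $1/4$.

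By \eqref{ideal}, the modified method separates from this process by time $l$ with probability at most $2l/\Lambda$. For large $\Lambda$, Lemma \ref{lem:basic} and the Cauchy--Schwarz inequality then give $\E\diam(y^s_l)^2\le\frac12\diam(y^s_0)^2$ for the modified method, from every state. The claim follows by iteration and Lemma \ref{lem:basic}.
\end{proof}

\subsection{Steering the swarm}
We can now prove the main result. It concerns the original method, and $D_0=\diam(y^1_0)$.

\begin{theorem}\label{thm:steer}
Let Assumption A2 hold and let $f$ be locally Lipschitz. Let $z\in\R$, $r>0$ and $\varepsilon\in(0,1)$. There are $\kappa,C,\delta_0>0$ with the following property. For every $\delta\in(0,\delta_0]$ there is an oracle, whose error at every point is $\mathcal N(0,\delta^2)$, such that if
\begin{enumerate}[i)]
\item the method \eqref{cbo}--\eqref{weights} uses a common sample,
\item the initial positions lie in $\mathcal B_r$, are within distance $\kappa\delta^2$ of each other, and have distinct first components,
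\item $\delta^{-C}/D_0\le\alpha\le\infty$,
\end{enumerate}
then, with probability at least $1-\varepsilon$, the particles converge to a common limit and
$$|x^i_{k,1}-z|\le C\delta\qquad\text{for all $i$ and all }k\ge C\big(\delta^{-2}+\log(1/D_0)\big).$$
The same holds with errors uniform on $[-\delta/2,\delta/2]$.
\end{theorem}
\begin{proof}
After a translation and an increase of $r$, we may assume that $z=0$. Fix $\Lambda$ as in Lemmas \ref{lem:lyap}--\ref{lem:others}, and consider the modified method for the oracle \eqref{oracle} with $h=\kappa\delta^2$. Let $\varepsilon_1=\varepsilon/6$ and $r_1=(r+1)/\varepsilon_1$. Let $L\ge1$ be a Lipschitz constant of $f$ on $\mathcal B_{r_1+r+1}$, and set
$$H=\frac\delta{2\Lambda L},\qquad\tau=\inf\{k:D_k>H\}.$$
Throughout, $\delta$ is small. We discard six events, each of probability at most $\varepsilon_1$.

\emph{The swarm stays small.} By Lemma \ref{lem:lyap}, $\Psi_{k\wedge\tau}$ is a nonnegative supermartingale with $\Psi_0\le r+1$, and
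\begin{equation}\label{sumD}
\E\sum_{k<\tau}D_k\le C,\qquad\E Q^2_{k\wedge\tau}\le Q_0^2+2h\,\E\sum_{l<\tau}D_l\le Ch.
\end{equation}
Thus $\Pp(\tau<\infty)\le Ch/H^2\le\varepsilon_1$ for a small constant $\kappa$. By the maximal inequality, $\sup_k\Psi_{k\wedge\tau}\le r_1$ except with probability $\varepsilon_1$. By Lemma \ref{lem:others}, except with probability $\varepsilon_1$, each particle moves by at most $Ch/\varepsilon_1\le H/4$ in the components $s\ge2$.

Outside these three events, the particles always lie in $\mathcal B_{r_1+r+1}$ and within $2H$ of each other. So \eqref{flat} always holds, and the modified method coincides with the original one. Moreover, \eqref{sumD} and Lemmas \ref{lem:basic} and \ref{lem:others} show that the diameters and the increments are almost surely summable on $\{\tau=\infty\}$. This gives convergence to a common limit.

\emph{The swarm reaches the target.} Take $n,q,h_0$ from Lemma \ref{lem:alive}. Let $\nu$ be the first multiple $k$ of $n$ with $|\bar y_k|<4\delta$, and let $\nu_0$ be the first with $D_k<h_0$. Iterating that lemma gives
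$$u_j:=\E\big[(h/D_{jn})^q\,1_{jn\le\nu\wedge\nu_0}\big]\le e^{-qj/2}(h/D_0)^q+C.$$
Hence $u_j\le C$ for $j\ge j_0=\lceil2\log(h/D_0)\rceil$. Let $J=\lceil C_2/h\rceil$ and $T=(j_0+J)n$. For any $t>0$,
$$1\le tD_{jn}/h+t^{-q}(h/D_{jn})^q.$$
Averaging over $j_0\le j<j_0+J$ and using \eqref{sumD}, we get
$$\Pp(\tau=\infty,\ \nu\wedge\nu_0>T)\le Ct/C_2+Ct^{-q}.$$
This is at most $\varepsilon_1$ if $t$ and then $C_2$ are large. Next,
$$\Pp(\nu_0\le T\wedge\nu)\le\Big(\frac{h_0}h\Big)^q\sum_{j\le j_0+J}u_j\le C(\alpha\delta)^{-q}\big(D_0^{-q}+\delta^{-2}\big).$$
If $\alpha\ge\delta^{-1-3/q}/D_0$, this is at most $C\delta\le\varepsilon_1$. Outside the events discarded so far, $\nu\le T$.

\emph{The swarm stays at the target.} On $\{\nu<\tau\}$ we have $\Psi_\nu\le4\delta+CH\le C\delta$. By the maximal inequality, except with probability $\varepsilon_1$, $\Psi_k\le C\delta/\varepsilon_1$ for $\nu\le k<\tau$. Since $|y_{k,i}|\le\Psi_k+\delta/2+H$ for these $k$, the proof is complete.
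\end{proof}

\begin{remark}
Let the initial positions be i.i.d.\ uniform on the ball of radius $\kappa\delta^2/2$ about $x^*$. Then $D_0\ge\delta^3$ with probability tending to one as $\delta\to0$. A swarm started at the solution is therefore carried to the target in $O(\delta^{-2})$ iterations, for every $\alpha\ge\delta^{-C-3}$. This includes $f(x)=1+\|x\|^2$. For $d=1$ the target is an arbitrary point.
\end{remark}

When $\alpha=\infty$, the condition on the initial diameter can be removed.

\begin{corollary}\label{cor}
Let Assumption A2 hold, let $f$ be locally Lipschitz and let $M>0$. For every small $\delta$ there is an oracle as in Theorem \ref{thm:steer} such that, with a common sample, $\alpha=\infty$ and i.i.d.\ initial positions with any density,
$$\liminf_{k\to\infty}V_k\ge M\qquad\text{almost surely.}$$
\end{corollary}
\begin{proof}
Assume that $x^*=0$. Apply Theorem \ref{thm:steer} with $z=\sqrt M+1$, $r=\sqrt{NM}+1$ and $\varepsilon=1/2$. If $V_k<M$, then the particles and the consensus point lie in $\mathcal B_{r-1}$. With a fixed positive probability, $|m-\eta^i_{k,s}|\le\kappa\delta^2/(4r)$ for all $i,s$, and then hypothesis ii) holds at time $k+1$. So the conditional probability of $\mathcal S=\{\liminf V_k\ge M\}$ is bounded away from zero whenever $V_k<M$. Outside $\mathcal S$ this happens infinitely often, and L\'evy's zero-one law gives $\Pp(\mathcal S)=1$.
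\end{proof}

\begin{remark}
Let $f$ and the initial law be as in Theorem \ref{thm:stable}, with $f$ also coercive and locally Lipschitz. In the exact run with $\alpha=\infty$ the best particle does not move, so the consensus point stays in a fixed sublevel set. By \eqref{standard} and \eqref{step}, the second moments of that run are bounded in $k$. By Corollary \ref{cor} and Fatou's lemma, arbitrarily small noise can make $\liminf\E V_k$ as large as we wish. Under Assumption A2, the stability asserted in Theorem \ref{thm:stable} thus fails for every such objective and every such initial law.
\end{remark}

\section{Independent evaluations}\label{sec:indep}
We now show that independent samples do not restore stability for large swarms. The construction is different. It gives no useful bound on the time, and it needs far more particles than Assumption A2.

\begin{theorem}\label{thm:indep}
Let $d=1$ and $\alpha=\infty$, and let \eqref{standard} hold. There is $N_0$, depending only on $\xi$, with the following property. For all $N\ge N_0$, all locally Lipschitz $f$ and all $M,\delta>0$, there is an unbiased oracle with $|\hat f-f|\le\delta$ such that, with independent samples and i.i.d.\ initial positions with any density, $\liminf V_k\ge M$ almost surely.
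\end{theorem}
\begin{proof}
Assume that $x^*=0$, and set $r=\sqrt{NM}$ and $I=(-r,r)$. Let $L\ge1$ be a Lipschitz constant of $f$ on $[-r-1,r+1]$. Let $p=K/N\le1/2$, where $K=K(\xi)$ is chosen in Step 4. Let $A$ be a periodic, continuous, piecewise linear function with values in $[\delta/2,\delta]$ and slopes $\pm2L/p$. For a small $\ell>0$ define
$$\hat f(x,\omega)=\begin{cases}
f(x)+A(x)(p-B),&x\in I,\\
f(\pm r)-3L\ell+\delta B',&r\le\pm x\le r+3\ell,\\
f(x),&\text{otherwise.}\end{cases}$$
Here $B$ and $B'$ are Bernoulli variables with means $p$ and $(f(x)-f(\pm r)+3L\ell)/\delta\in[0,6L\ell/\delta]$. We take $\ell<\min\{r,1/3\}$ so small that an interval of length $2\ell$ contains at most one corner of $A$, and
$$6L\ell<p\delta,\qquad\lambda:=m^2+\xi^2(1+6N^2L\ell/\delta)<1.$$
The oracle is unbiased and $|\hat f-f|\le\delta$.

Call a particle \emph{low} if it lies in $I$ and $B=1$, or in one of the two end zones and $B'=0$. A low particle has a smaller observed value than every particle of $I$ within distance $2\ell$ that is not low. Almost surely there are no ties among particles in $I$. Indeed, $f+pA$ and $f-(1-p)A$ are piecewise strictly monotone, and at each step all particles but at most one have a conditional density.

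Call a class of situations \emph{good} if, on that class, the conditional probability of $\{\liminf V_k\ge M\}$ is bounded away from zero. As in Corollary \ref{cor}, it suffices to show that the pairs $(y,c)$ with $y\in I^N$ are good. Let $\rho=\max_i|y_i-c|$.

\emph{Step 1: pairs with $r\le|c|\le r+\ell$ and $\rho\le2\ell$ are good.} Say $c>0$, and fix a small $\epsilon>0$. With probability bounded below, the following three things happen in turn. The particles move into $[c,c+\ell]$, with some diameter $D'$. They are all low, so the new consensus point is their mean, which is at distance at least $D'/N$ from the endpoints of the zone. They then move to within $\epsilon D'$ of that point.

While all particles are in the zone, $b=0$ unless one of them is not low, and always $b^2\le NS$. So \eqref{moment2} gives $\E S'\le\lambda S$. The expected total distance traveled up to the first exit is therefore at most $C\epsilon D'$. For small $\epsilon$, with probability at least $1/2$ no particle ever leaves the zone, and then $V_k\ge M$ forever.

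\emph{Step 2: a move from $c\in I$ is good if it leaves all particles within $\ell$ of $c$ and at least one outside $I$.} With probability bounded below, the low particles are exactly those outside $I$. Step 1 then applies.

\emph{Step 3: for fixed $\ell_1\in(0,\ell)$, pairs with $y\in I^N$ and $\rho\ge\ell_1/4$ are good.} With probability bounded below, a particle at distance $\rho$ moves into $[c+\ell/2,c+\ell]$ and all the others move to within $\ell/4$ of $c$. If some particle is outside $I$, Step 2 applies. Otherwise, with probability $p(1-p)^{N-1}$, the chosen particle is the only low one. The consensus point has then advanced by at least $\ell/2$, and $\rho'\ge\ell/4$. This can be repeated at most $4r/\ell$ times before Step 2 applies.

\emph{Step 4: pairs with $y\in I^N$ and $\rho\le\ell_1$ are good.} Let $T$ be the first move that puts a particle outside $I$, or farther than $\ell_1/2$ from the preceding consensus point. Before that move, $\rho\le\ell_1$. By Gaussian decay, we can choose $\ell_1$ so small that
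$$N\,\Pp(\rho|m-\eta|>\ell)\le\tfrac12\Pp(\rho|m-\eta|>\ell_1/2)\qquad\text{for all }\rho\in(0,\ell_1].$$
Summing over the moves, the probability that move $T$ puts a particle farther than $\ell$ from $c$ is at most $1/2$. If it does not, then Step 2 or Step 3 applies, because the particle at $c$ has not moved. It remains to prove that $T<\infty$ almost surely.

Consider a move not later than $T$. At move $T$ itself, redefine $c'$ as the particle farthest from $c$. Let $\varrho$ be a median of the numbers $|y_i-c|$. For $t>2$, set $\pi_t=\Pp(\eta>t+1)$. Each of the at least $N/2$ particles with $|y_i-c|\ge\varrho$ moves beyond $c+t\varrho$ with probability at least $\pi_t$, and likewise beyond $c-t\varrho$. There are two cases.
\begin{itemize}
\item $A$ is convex on $[c-\ell,c+\ell]$. Then $f-(1-p)A$ is strictly quasiconcave there, so among the low particles the leftmost or the rightmost one wins. Hence
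$$\Pp(|c'-c|\ge t\varrho)\ge1-2e^{-K\pi_t/2}.$$
\item $A$ is concave there. Then $f+pA$ is strictly quasiconcave. With probability $(1-p)^N\ge e^{-2K}$ no particle has $B=1$, and then the leftmost or the rightmost particle wins. Hence
$$\Pp(|c'-c|\ge t\varrho)\ge e^{-2K}(1-2e^{-N\pi_t/2}).$$
\end{itemize}

Let $W$ be the average of $\log a_{ij}$ over $i\neq j$. Since $a'_{ij}\ge|y'_i-y'_j|/2$, Lemma \ref{lem:basic} gives $\E\log^-(a'_{ij}/a_{ij})\le\log(2e/\xi)$. For $N\ge6$, at least a fifth of the pairs have $a_{ij}\le\varrho$. For these pairs, $a'_{ij}\ge ta_{ij}/2$ if $|c'-c|\ge t\varrho$ and $|\eta_i|\le t/2-1$. So $W'-W$ is bounded below by a variable with bounded second moment and with mean at least
$$\tfrac15\Big(\Pp(|c'-c|\ge t\varrho)-\Pp(|\eta|>t/2-1)\Big)\log(t/2)-\log(2e/\xi).$$
In the first case this is at least $1$ if we choose $t$ large and then $K$ large. In the second case it is at least $1$ if, with this $K$, we choose a larger $t$ and then $N_0$ large. By the strong law of large numbers for martingales, $W\to\infty$ almost surely on $\{T=\infty\}$. But $W\le\log\ell_1$ on that event, so it has probability zero.
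\end{proof}

\section{Conclusions}\label{sec:concl}
For $\gamma\le1/2$ and $(1-\gamma)^2+2\xi^2<1$, stability of discrete CBO under evaluation noise, uniformly in time and in $\alpha$, has its threshold at $\xi^2\log N\asymp\gamma$. For this purpose the condition of \cite{BM} can be improved by a factor of order $1/\gamma$, but its dependence on $N$ cannot be improved. Above the threshold, unbiased errors of any positive size can move the limit by a prescribed distance.

The steering acts only after the swarm has become much smaller than the noise level. It therefore does not rule out finite-horizon bounds such as those of \cite{BM,FKR}, but it shows that, above the threshold, they need not persist at later times. Our constant $C_\theta$ is very large, so we claim nothing about the swarm sizes in the experiments of \cite{BM}. The threshold for independent samples remains open, since Theorems \ref{thm:stable} and \ref{thm:indep} leave a wide gap.

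\appendix
\section*{Appendix}
\begin{proof}[Proof of Lemma \ref{lem:growth}]
The hypotheses give $\xi\le1$ and $\log N\ge C_\theta/2$. We will find a function $\mathcal L$, with $|\mathcal L(y)-\log D|$ bounded, and an integer $n_1$ with the following property: for every initial vector and every $\theta$-rule, some stopping time $T\in[1,n_1]$ satisfies
\begin{equation}\label{block}
\E\mathcal L(y_T)\ge\mathcal L(y_0)+1.
\end{equation}
This suffices. Concatenate such blocks until time $n$ is reached. At least $n/n_1$ blocks are used, and the last one ends by time $n+n_1$. Optional stopping and Lemma \ref{lem:basic} give $\E\log(D_n/D_0)\ge n/n_1-C$, which exceeds $2$ for large $n$.

We use the following observation twice. For any probability vector $\pi$ determined by the past,
\begin{equation}\label{half}
\Pp\big(\pi(J)\ge1/2\big)\ge\theta,\qquad\text{where }J=\{i:|y_i-c|\ge R/4\}.
\end{equation}
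Indeed, $J$ contains $\{i:y_i-\bar y\ge R/4\}$ if $B=0$, and it contains the complement of this set if $B=1$.

\medskip
\emph{Case 1: $\log N\ge(2/\xi)^{C_1}$, with $C_1=C_1(\theta)$ large.} We have $s_1\le2R$, so $X=\log(2R/s_1)\ge0$. Let
$$\bar a=N^{-2}\sum_{i\ne j}a_{ij}\ge\tfrac12\max\{s_1,|b|\}\ge\tfrac18e^{BX}s_1.$$
The ratio $s'_1/(\xi\bar a)$ is a convex combination of the ratios $|y'_i-y'_j|/(\xi a_{ij})$. Since $\log^-$ is convex, Lemma \ref{lem:basic} gives $\E\log^-(s_1'/(\xi\bar a))\le1$. With $l=\log(8e/\xi)$, it follows that
$$\E\log(s'_1/s_1)\ge\theta X-l,\qquad\E\log^-(R'/R)\le X+\E\log^-(s_1'/s_1)\le X+l.$$

By Markov's inequality, at least $N/2$ indices satisfy $y_i-\bar y\ge-R$. By \eqref{half}, with probability at least $\theta$, at least $N/4$ of them lie in $J$. Since $N$ is large, one of these has $G_i\ge\sqrt{\log N}$ with probability at least $3/4$. Also, $\sum_j|y_j-c|G_j\le0$ with probability $1/2$. By \eqref{step}, we have $R'/R\ge\frac14\xi\sqrt{\log N}-1$ with probability at least $\theta/4$.

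Set $\mathcal L=(\log s_1+\theta\log R)/(1+\theta)$. The terms in $X$ cancel, and
$$\E\mathcal L'-\mathcal L\ge\frac{\theta^2}6\log\Big(\frac14\xi\sqrt{\log N}-1\Big)-l.$$
For large $C_1$ this is at least $1$. So \eqref{block} holds with $T=1$.

\medskip
\emph{Case 2: $\log N<(2/\xi)^{C_1}$.} Since $\log N\ge C_\theta/2$, a large $C_\theta$ forces $\xi$ below any given constant depending on $\theta$. Take $\mathcal L=\log R$ and set
$$n_0=\lceil160/\theta\rceil,\quad K=e^{2n_0+10},\quad a=10^{-4}K^{-2},\quad n_1=n_0+\lfloor a/\gamma\rfloor.$$
Then $n_1\ge a/\gamma$, $-n_1\log m\le2\gamma n_1\le n_0+1$ and, for small $\xi$, $\xi^2n_1\le3a$. Define
$$v_k=\frac{y_k-\bar y_k\one}{m^kR_0},\quad r_k=\max_iv_{k,i},\quad T=n_1\wedge\inf\{k:r_k\notin[1/2,K]\}.$$
By \eqref{step}, $v'=v+\Delta-\bar\Delta\one$, where $\Delta_i=(\xi/m)|v_i-\tilde b|G_i$ and $\tilde b\in[0,r]$ is the rescaled $b$.

Let $\pi$ be a probability vector, determined by the past, with $\pi\cdot v\ge0$. From $|v_i-\tilde b|\le2r-v_i$ we get $\sum_i\pi_i|v_i-\tilde b|\le2r$, and the same holds for the uniform vector. Given $w$, the variable $\pi\cdot\Delta-\bar\Delta$ is thus a centered Gaussian with standard deviation at most $8\xi r$. By Kolmogorov's inequality for martingales, the partial sums of these variables up to time $T$ stay in $(-1/2,1/2)$, except with probability
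\begin{equation}\label{kolm}
256\,\xi^2K^2n_1\le0.1.
\end{equation}

First let $\pi$ be concentrated on the largest entry. Then $r'\ge r+\pi\cdot\Delta-\bar\Delta$. By \eqref{kolm}, except with probability $0.1$, we have $r_k>1/2$ for all $k\le T$.

Next, let $P_u=\Pp(G_1\ge u+1)$, $\psi(t)=e^t-1-t$ and
$$c_0=\inf_{u>0}u^{-2}\log\big(1+\tfrac14P_u\psi(u^2+u)\big).$$
The function under the infimum is positive and continuous, with limits $P_0/8$ at $0$ and $1/2$ at $\infty$. Hence $c_0>0$. Set
$$\beta=\frac{512(K+1)}{c_0\theta n_1\xi^2},\qquad u=\frac{\beta\xi}8.$$
Each of $1$, $\beta$ and $u^2$ is at most $\gamma/\xi^2$ times a constant depending only on $\theta$. For large $C_\theta$ we therefore have
\begin{equation}\label{Nbig}
N\ge32e^{\beta K}/P_u.
\end{equation}
Let $F(v)=\beta^{-1}\log(N^{-1}\sum_ie^{\beta v_i})\in[0,r]$, and now take $\pi_i\propto e^{\beta v_i}$. Then $\pi\cdot v\ge0$, and $\pi_i\le e^{\beta K}/N$ before time $T$. We have
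$$F(v')-F(v)=\pi\cdot\Delta-\bar\Delta+Y,\qquad e^{\beta Y}=1+\sum_i\pi_i\psi\big(\beta(\Delta_i-\pi\cdot\Delta)\big),$$
so $Y\ge0$.

Condition on a $w$ with $\pi(J)\ge1/2$. By Chebyshev's inequality and \eqref{Nbig}, the set $\{i\in J:G_i\ge u+1\}$ has $\pi$-mass at least $P_u/4$, except with probability $8\max_i\pi_i/P_u\le1/4$. Also, $\pi\cdot\Delta\le0$ with probability $1/2$. When both events occur, the indices in this set satisfy $\beta(\Delta_i-\pi\cdot\Delta)\ge u(u+1)$. In view of \eqref{half}, at each step before $T$, with conditional probability at least $\theta/4$,
$$Y\ge\frac{c_0u^2}\beta=\frac{8(K+1)}{\theta n_1}.$$
By comparison with a binomial variable, the probability that $T=n_1$ and this happens fewer than $\theta n_1/8$ times is at most $16/(\theta n_1)\le0.1$. Discard this event, and also the exceptional event in \eqref{kolm} for the present $\pi$. Then $T=n_1$ implies $r_T\ge F(v_T)>K$. If $T<n_1$ and $r_T>1/2$, then $r_T>K$ by definition. Altogether,
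$$\Pp(r_T>K)\ge0.7.$$

It remains to bound the loss when $r_T$ is small. The first choice of $\pi$ gives $\Pp(r'<r/2)\le\epsilon:=e^{-1/(512\xi^2)}$. Lemma \ref{lem:basic} and $R'\ge D'/N$ give $\Pp(r'\le tr)\le2Nt/\xi$. Integrating the smaller of these two bounds, we get $\E\log^-(2r'/r)\le\epsilon\log(eN/(\xi\epsilon))$. Since $r_{T-1}\ge1/2$,
$$\E\log^-r_T\le\log4+n_1\epsilon\log\frac{eN}{\xi\epsilon}\le3.$$
The last inequality holds for small $\xi$, because $n_1\le\xi^{-2}$ and $\log N<(2/\xi)^{C_1}$. Therefore
$$\E\log(R_T/R_0)\ge0.7\log K-3-(n_0+1)\ge1,$$
which is \eqref{block}.
\end{proof}

\end{document}
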